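# Sharp Horizon-Uniform Error Rates for Array-RQMC Metropolis–Hastings

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the order of the sampling error of Array-RQMC for Metropolis–Hastings (MH) chains on $\mathbb R^p$, jointly in the number $N$ of particles and the number $L$ of averaged steps. For Hilbert-sorted updates driven by scrambled nets, we prove a mean squared error bound $\mathcal O(N^{-1-1/(2p+1)}L^{-1})$ whose constant depends on neither the horizon nor the burn-in. The hypotheses are a spectral gap and explicit smoothness and tail conditions. Test functions may be discontinuous and unbounded. For $p=1$, this improves the fixed-horizon bound $\mathcal O_T(N^{-4/3})$ of Du, Dick, Pan and Zhu to $\mathcal O(N^{-4/3}L^{-1})$ and removes their logarithmic factors for polynomial tests.

For random-walk Metropolis with an analytic target, we prove a matching lower bound for every nonconstant test in our class and every sorting rule. These joint updates therefore cannot attain the previously proposed conditional rate $N^{-1-1/(p+2)}$ when $p\ge2$. That rate does hold, at a fixed horizon, for Hilbert-sorted Metropolis-within-Gibbs with dependent targets.

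## 1 Introduction

Markov chain Monte Carlo estimates an expectation $\Pi(f)=\int f\pi$ by averaging $f$ along a chain that leaves $\Pi$ invariant. Under standard mixing conditions, $N$ independent chains averaged over $L$ steps give a variance of order $(NL)^{-1}$. Randomized quasi-Monte Carlo (RQMC) tries to do better by spreading the driving uniforms evenly. For MH, the accept–reject decision makes the size of the gain hard to determine.

One option is to drive a single trajectory with a completely uniformly distributed sequence (Owen and Tribble 2005; Chen et al. 2011). Array-RQMC (L'Ecuyer et al. 2008) works with a population instead. At each step it sorts $N$ particles and moves them with a newly randomized point set.

L'Ecuyer et al. (2008) obtained variance $\mathcal O(N^{-3/2})$ for certain scalar inversion transitions. With Hilbert sorting and scrambled nets, the general multidimensional result is $o(N^{-1})$ (Gerber and Chopin 2015; see also Ho and Owen 2026; He et al. 2026). Explicit exponents are known for special stratified designs. Li et al. (2022) proved $\mathcal O(N^{-1-4/(p(p+4))})$ for Lipschitz transitions on a cube, and El Haddad et al. (2023) proved $\mathcal O(N^{-1-1/(2p)})$ for chains whose coordinates advance independently. Neither setting contains joint MH updates.

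The closest work is Du et al. (2026). Their Theorem 3.6 gives sampling mean squared error (MSE) $\mathcal O_T(N^{-4/3})$ for scalar MH at a fixed horizon $T$, with a constant that may grow exponentially in $T$. Their Theorem 3.3 gives $\mathcal O_T(N^{-1-1/(p+2)})$ in dimension $p$, conditionally on a boundary-tube hypothesis and a variation hypothesis that they do not verify. They ask for a joint rate in $N$ and $T$, and for checkable results with dependent multidimensional targets.

We answer both questions for the same algorithm. Under the conditions of Section 3, the sampling MSE of joint random-walk updates has the exact order
$$
N^{-1-1/(2p+1)}\,L^{-1}.
$$
The upper bound also covers other proposals. The number $2p+1$ counts the variables on which acceptance depends: $p$ for the state, $p$ for the proposal and one for the decision. Sorting stores the state in one coordinate of the net, but resolving it to accuracy $\varepsilon$ still takes about $\varepsilon^{-p}$ rank intervals. An update with $d$ proposal uniforms accordingly satisfies a fixed-horizon bound with exponent $1+1/(p+d+1)$.

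We take the innovation decomposition from Du et al. (2026). The upper bound makes the cell-counting argument of He and Wang (2015) and Du et al. (2026) anisotropic. It uses the locality of the Hilbert curve in the spirit of He and Owen (2016), Gerber et al. (2019) and Li et al. (2022). The lower bound adapts the orthogonal function method of Roth (1954) to the covariance structure of scrambled nets (Owen 1997).

Section 2 introduces the function classes and the ordering. Section 3 states the results and verifies their hypotheses. Section 4 compares them with published experiments, and Section 5 lists what remains open. The appendices contain the proofs.

## 2 Background and Array-RQMC

### 2.1 Notation

The state dimension is $p$. Each proposal uses $d$ uniforms, and we put
$$
D=d+2,\qquad \gamma=\frac1{p+d+1}.
$$
We write $|\cdot|$ for the Euclidean norm, $\langle z\rangle=1+|z|$, $B_R=\{|z|\le R\}$ and $\lambda$ for Lebesgue measure. The positive constants $C,c$ may change from line to line and never depend on $N$.

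Let $\mathcal L$ be the class of maps between Euclidean spaces such that, for some $C,c$,
$$
|g(0)|\le C,\qquad |g(z)-g(z')|\le C(\langle z\rangle+\langle z'\rangle)^c|z-z'| .
$$
It is closed under sums, products, minima and composition.

Let $\omega_g(z,\delta)$ be the oscillation of $g$ on the open ball with center $z$ and radius $\delta$. Let $\mathcal V$ be the class of Borel functions $g:\mathbb R^p\to\mathbb R$ such that, for some $C,c$,
$$
\sup_{B_R}|g|\le CR^c,\qquad \int_{B_R}\omega_g(z,\delta)\,dz\le CR^c\delta\qquad(R\ge1,\ 0<\delta\le1).\tag{2.1}
$$
This is a weighted form of the generalized variation of Keller (1985). The class $\mathcal V$ is closed under sums and products. It contains the real-valued members of $\mathcal L$, the indicators of convex Borel sets and, for $p=1$, all functions of bounded variation. A family is *bounded* in $\mathcal L$ or $\mathcal V$ if one pair $C,c$ works for all its members.

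### 2.2 Array-RQMC and Hilbert ordering

Let $X_{0,j},\dots,X_{N-1,j}$ be the particles after step $j$. A *sorting rule* permutes them as a measurable function of the history. For $v\in[i/N,(i+1)/N)$, let $Z_j(v)$ be the particle of rank $i$.

*Hilbert sorting* orders the particles along a Hilbert curve after applying a componentwise map $\psi$. We assume that each $\psi_r:\mathbb R\to(0,1)$ is a $C^1$ bijection with bounded positive derivative, and set
$$
\chi(R)=1\vee\max_r\sup_{|x|\le R}1/\psi_r'(x).
$$
Only the following standard property is used.

**(H)** For each integer $J\ge0$ with $2^{pJ}\le N$, the closed dyadic cubes of side $2^{-J}$ are listed as $\mathcal C_1,\dots,\mathcal C_{2^{pJ}}$ so that consecutive cubes share a face. There is a Borel map $I_J$ with $\psi(z)\in\mathcal C_{I_J(z)}$ such that $I_J\circ Z_j$ is nondecreasing.

Property (H) holds for the exact Hilbert key, and also for an index with at least $(\log_2N)/p$ bits per coordinate. For $p=1$ we use the natural order, which satisfies (H) for every $\psi$.

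## 3 Array-RQMC MH and horizon-uniform results

### 3.1 The algorithm

The condition on the point sets is that of Du et al. (2026). Scrambled Sobol' points satisfy it.

**Assumption 3.1 (Point sets).** Fix integers $b\ge2$ and $t\ge0$, and let $N=b^m$ with $m\ge t$. Step $j$ uses a nested uniform scramble $\{W_{i,j}\}_{i<N}$ of a $(t,m,D)$-net in base $b$, where $W_{i,j}=(V_{i,j},U_{i,j},\Omega_{i,j})\in[0,1)\times[0,1)^d\times[0,1)$. The scrambles are independent over $j$, and each interval $[k/N,(k+1)/N)$ contains exactly one $V_{i,j}$.

**Assumption 3.2 (Kernels).** The target density is positive on $\mathbb R^p$, with $\log\pi\in\mathcal L$. The increment density $h$ on $\mathbb R$ is positive and bounded, has moments of all orders, and satisfies $\log h\in\mathcal L$. With $H$ its distribution function, the proposal is
$$
Y_j(z,u)=\phi_j(z)+S_j\xi(u),\qquad \xi(u)=(H^{-1}(u_1),\dots,H^{-1}(u_d)).
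$$
All steps are of the same one of the following two types.

- *Joint updates:* $d=p$, $S_j$ is invertible, $\phi_j\in\mathcal L$ and $\sup_z(|\phi_j(z)|-|z|)<\infty$.
- *Block updates:* $\phi_j(z)=z$, $h$ is even and $S_j$ is any $p\times d$ matrix.

Joint updates include Gaussian random-walk and independence proposals, and Langevin proposals with bounded Lipschitz drift. Their proposal densities $q_j(y\mid z)$ are bounded.

With $y=Y_j(z,u)$, the Hastings ratio is
$$
\mathcal R_j(z,u)=\frac{\pi(y)q_j(z\mid y)}{\pi(z)q_j(y\mid z)}
$$
for joint updates and $\mathcal R_j(z,u)=\pi(y)/\pi(z)$ for block updates. Let $\Psi_j(z,u,w)$ equal $y$ if $w\le\mathcal R_j(z,u)$, and $z$ otherwise. All particles start at a deterministic point $x_0$ and move by
$$
X_{i,j}=\Psi_j\big(Z_{j-1}(V_{i,j}),U_{i,j},\Omega_{i,j}\big).
$$

### 3.2 Finite-horizon target and tail condition

Let $\mathsf P_j$ be the MH kernel, and let $\nu_j$ be the law of the ordinary chain $X_j$ started at $x_0$. If $\xi_i$ are its independent increments, then
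$$
|X_j|\le|x_0|+\sum_{i\le j}(C_i+|S_i\xi_i|),\tag{3.1}
$$
where $C_i=0\vee\sup_z(|\phi_i(z)|-|z|)$. So every $\nu_j$ has moments of all orders.

Let $\widehat\nu_j$ be the empirical measure of the particles. For $0\le T_0<T$ and $L=T-T_0$, define
$$
\widehat\mu_{N,T}(f)=\frac1L\sum_{j=T_0+1}^T\widehat\nu_j(f),\qquad
\mu_T(f)=\frac1L\sum_{j=T_0+1}^T\nu_j(f),
$$
and write $\mathcal E_{N,T}(f)=\mathbb E[(\widehat\mu_{N,T}(f)-\mu_T(f))^2]$ for the sampling MSE.

The sorting map must not compress the tails too strongly. We say that $\psi$ *resolves* a probability measure $\nu$ if
$$
\sup_{R\ge1}R^k\,\chi(R+3)^p\,\nu(|z|>R)^{d+1}<\infty\qquad\text{for every }k.\tag{3.2}
$$
This forces $\nu$ to have moments of all orders. The converse holds when $\chi$ grows polynomially, for example when each $\psi_r$ is the Cauchy distribution function. For $p=1$ that choice is always available.

### 3.3 Multidimensional upper bounds

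**Theorem 3.3 (Fixed-horizon bound).** Suppose that Assumptions 3.1 and 3.2 hold, the particles are Hilbert sorted, and $\psi$ resolves $\nu_1,\dots,\nu_{T-1}$. Let $f\in\mathcal V$ for joint updates, or $f\in\mathcal L$ for block updates. Then
$$
\mathcal E_{N,T}(f)\le C_T\,N^{-1-1/(p+d+1)}.
$$

*Proof.* See Appendix A. ∎

The condition on $\psi$ is automatic for the Cauchy map. To control the horizon, we say that $\mathsf P$ has a *spectral gap* if, for some $\rho\in(0,1)$,
$$
\|\mathsf Pg\|_{L^2(\Pi)}\le\rho\|g\|_{L^2(\Pi)}\quad\text{whenever }\Pi(g)=0.\tag{3.3}
$$
For reversible chains this is equivalent to geometric ergodicity (Roberts and Rosenthal 1997; Roberts and Tweedie 2001).

**Theorem 3.4 (Horizon-uniform bound).** Suppose that Assumptions 3.1 and 3.2 hold with the same joint update at every step, and that its kernel $\mathsf P$ satisfies (3.3). Use Hilbert sorting with a map $\psi$ that resolves $\Pi$. For each $f\in\mathcal V$ there is a constant $C$, independent of $N$, $T_0$ and $T$, such that
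$$
\mathcal E_{N,T}(f)\le C\,N^{-1-1/(2p+1)}L^{-1},\qquad |\mu_T(f)-\Pi(f)|^2\le C\rho^{T_0}L^{-2}.
$$

*Proof.* See Appendix B. ∎

After a burn-in of order $\log N$, the first rate therefore also holds for the MSE about $\Pi(f)$. For $p=1$, the theorem gives $\mathcal O(N^{-4/3}L^{-1})$ for all bounded-variation tests and all polynomials.

### 3.4 A matching lower bound

**Theorem 3.5 (Lower bound for every sorting rule).** Suppose that Assumptions 3.1 and 3.2 hold with the same joint update at every step, where $\phi(z)=z$, $h$ is even and $\pi$ is real analytic. Let $f\in\mathcal V$ not be almost everywhere constant, and use any sorting rule.

(a) For each $T\ge2$ there is $c_T>0$ such that $\mathcal E_{N,T}(f)\ge c_TN^{-1-1/(2p+1)}$ for all large $N$.

(b) If also (3.3) holds and $\Pi$ has moments of all orders, there are $c_*>0$ and $N_*$ such that
$$
\mathcal E_{N,T}(f)\ge c_*\,N^{-1-1/(2p+1)}L^{-1}\qquad(N\ge N_*,\ T\ge2,\ 0\le T_0<T).
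$$

*Proof.* See Appendix C. ∎

The tube hypothesis of Du et al. (2026, eq. (3.11)) concerns the sets $\{(v,u,w):\Psi_s(Z_{s-1}(v),u,w)\in A\}$, where $A$ is a lower orthant. It requires the $\varepsilon$-neighborhoods of their boundaries to have volume $\mathcal O(\varepsilon)$, uniformly in $A$, $N$ and the array.

**Corollary 3.6.** For the chains of Theorem 3.5 with $p\ge2$, the tube hypothesis fails at every step $s\ge2$, whatever the sorting rule.

*Proof.* By Du et al. (2026, Appendix A.2), the hypothesis gives a mean squared one-step error $\mathcal O(N^{-1-1/(p+2)})$ for $\mathbf 1_A$. Since $p+2<2p+1$, this contradicts Proposition C.1 below. ∎

### 3.5 Checkable verification routes

**Corollary 3.7.** Consider joint Gaussian random-walk Metropolis with a fixed nonsingular proposal covariance, under Assumption 3.1. Suppose that the target is either

1. positive, analytic and log-concave with $\nabla\log\pi$ Lipschitz, such as a Gaussian or a proper flat-prior logistic-regression posterior; or
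2. a finite Gaussian mixture or the double well $\pi\propto e^{-(x^2-1)^2}$, with $p=1$.

Use Hilbert sorting with the Cauchy map. For the standard Gaussian target, the standard normal distribution function may be used instead. Then, for each $f\in\mathcal V$ that is not almost everywhere constant,
$$
\mathcal E_{N,T}(f)\asymp N^{-1-1/(2p+1)}L^{-1}
$$
uniformly over $T\ge2$, $0\le T_0<T$ and large $N$.

*Proof.* These targets are analytic, have all moments and satisfy $\log\pi\in\mathcal L$. It remains to check (3.3), and (3.2) for the normal map.

In case 1, a linear change of variables makes the proposal isotropic. Log-concave measures have a positive Cheeger constant (Bobkov 1999). Together with a Lipschitz $\nabla\log\pi$, this gives a spectral gap for every proposal variance (Andrieu et al. 2024, Section 1.1 and Theorem 18).

In case 2, $\operatorname{sgn}(x)(\log\pi)'(x)\to-\infty$ as $|x|\to\infty$. In one dimension this implies geometric ergodicity (Jarner and Hansen 2000).

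For the standard Gaussian target and the normal map, $\chi(R+3)^p\,\Pi(|z|>R)^{p+1}\le e^{-R^2/2+\mathcal O(R)}$, so (3.2) holds. ∎

For Student-$t$ targets with Gaussian proposals, Theorems 3.3 and 3.5(a) give the exact order in $N$ at each fixed horizon $T\ge2$.

### 3.6 Dependent targets and coordinatewise updates

Systematic-scan Metropolis-within-Gibbs is the block update with $d=1$ in which $S_j$ cycles through multiples of the coordinate vectors. Theorem 3.3 gives the following.

**Corollary 3.8.** Under Assumptions 3.1 and 3.2, Hilbert sort the full states with the Cauchy map before each coordinate update. Then $\mathcal E_{N,T}(f)=\mathcal O_T(N^{-1-1/(p+2)})$ for every $f\in\mathcal L$.

The target need not be a product, and the test need not be additive.

## 4 Comparison with numerical experiments

We report no new simulations. Our proofs use only the net and stratification properties and the joint laws of pairs of points. They therefore also apply to the affine scramble of Matoušek (1998), which Du et al. (2026) use. Their standard Gaussian experiment falls under Corollary 3.7, and they report these variance slopes.

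| $p$ | Fitted slope (95% interval) | $-1-1/(2p+1)$ | $-1-1/(p+2)$ |
|---|---|---|---|
| 2 | $-1.14\ [-1.24,-1.05]$ | $-1.200$ | $-1.250$ |
| 4 | $-1.18\ [-1.27,-1.09]$ | $-1.111$ | $-1.167$ |
| 8 | $-1.11\ [-1.19,-1.01]$ | $-1.059$ | $-1.100$ |

Each interval contains the exponent proved here, although only the first separates the two candidates. Corollary 3.7 also proves the $N^{-4/3}L^{-1}$ scaling suggested by their Gaussian-mixture horizon experiment.

## 5 Discussion and conclusions

Under Theorems 3.4 and 3.5, Array-RQMC improves on the benchmark $(NL)^{-1}$ by a factor of exact order $N^{1/(2p+1)}$, however long the chains run. Neither another sorting rule nor another net with bounded $t$ can increase this order.

The results have three limitations. First, Assumption 3.2 excludes heavy-tailed proposals and restricted supports, which the scalar fixed-horizon theorem of Du et al. (2026) allows. Second, (3.2) fails when a target with exponential tails is sorted through the normal distribution function, as in their logistic experiments. Our upper bound for those posteriors uses a heavier-tailed sorting map. Third, we have not tracked how the constants depend on $p$.

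Horizon-uniform rates for subgeometric chains and for dependent Metropolis-within-Gibbs remain open.

## Appendix A. Proof of Theorem 3.3

We reduce the MSE to one-step errors. Each is then bounded through a smoothness estimate for every coordinate of the net separately.

### A.1 Innovation decomposition

Let $Q_s$ denote the average over the points used at step $s$. For deterministic $F\in L^2([0,1)^D)$, Owen (1998) gives
$$
\mathbb E\Big(Q_sF-\int F\Big)^2\le\frac{\Gamma}{N}\|F\|_2^2,\qquad\Gamma=b^t\Big(\frac{b+1}{b-1}\Big)^D.\tag{A.1}
$$
We apply this conditionally on the past.

For Borel $g$ of polynomial growth, put $F(v,u,w)=g(\Psi_s(Z_{s-1}(v),u,w))$ and
$$
\eta_s(g)=\widehat\nu_s(g)-\widehat\nu_{s-1}(\mathsf P_sg)=Q_sF-\int F .
$$
Each scrambled point is uniform and independent of the past, so $\eta_s(g)$ has conditional mean zero. Hence $\mathbb E\widehat\nu_j=\nu_j$. In particular, $Z_j(V)$ has law $\nu_j$ when $V$ is uniform and independent of the array.

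Telescoping gives $\widehat\nu_j(g)-\nu_j(g)=\sum_{s\le j}\eta_s(\mathsf P_{s+1}\cdots\mathsf P_jg)$. Martingale differences are orthogonal, which yields the identity of Du et al. (2026):
$$
\mathcal E_{N,T}(f)=\frac1{L^2}\sum_{s=1}^T\mathbb E\,\eta_s(G_s)^2,\qquad G_s=\sum_{j=s\vee(T_0+1)}^T\mathsf P_{s+1}\cdots\mathsf P_jf.\tag{A.2}
$$

By stratification, $Q_s$ integrates $\mathsf P_sg(Z_{s-1}(v))$ exactly. Subtracting this function from $F$ and using (A.1) gives $\mathbb E\eta_s(g)^2\le\Gamma N^{-1}\{\nu_s(g^2)-\nu_{s-1}((\mathsf P_sg)^2)\}$. These bounds telescope, so
$$
\operatorname{Var}\widehat\nu_j(g)\le\Gamma\,\nu_j(g^2)/N.\tag{A.3}
$$
Everything in this subsection holds for any sorting rule.

### A.2 An anisotropic scrambled-net bound

Number the coordinates $(v,u,w)$ by $r=0,\dots,d+1$. Let $E_{r,k}$ average coordinate $r$ over $b$-adic intervals of length $b^{-k}$. These operators are commuting orthogonal projections and $L^1$ contractions. Put $p_0=p$ and $p_r=1$ for $r\ge1$, so that $\sum_rp_r=1/\gamma$.

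**Lemma A.1.** Let $F$ be a random function, independent of the scramble at step $s$, with $|F|\le B$. Suppose that deterministic numbers $M_r$ satisfy
$$
\mathbb E\|F\|_1\le M_r,\qquad \mathbb E\|F-E_{r,k}F\|_1\le M_rb^{-k/p_r}\quad(0\le k\le m)
$$
for every $r$. Then
$$
\mathbb E\Big(Q_sF-\int F\Big)^2\le CB\Big(\prod_rM_r^{p_r}\Big)^{\gamma}N^{-1-\gamma},
$$
where $C$ depends only on $b,t,D$.

*Proof.* Put $\epsilon=(b^tN^{-1}\prod_rM_r^{p_r})^\gamma$. If $\epsilon\ge\min_rM_r$, then (A.1) gives the bound $\Gamma B\epsilon/N$.

Otherwise let $k_r=\lfloor p_r\log_b(M_r/\epsilon)\rfloor\ge0$. Then $\sum_rk_r\le m-t$, so the net integrates $\overline F=\prod_rE_{r,k_r}F$ exactly. Moreover,
$$
\mathbb E\|F-\overline F\|_2^2\le2B\sum_r\mathbb E\|F-E_{r,k_r}F\|_1\le2BDb\,\epsilon .
$$
Apply (A.1) to $F-\overline F$. ∎

### A.3 Particles in a common rank interval

A *level-$k$ pair* $(V,V')$ consists of two independent uniform points of one uniformly chosen $b$-adic interval of length $b^{-k}$. It is drawn independently of the array. For a step function $\varphi$ on $[0,1)$ with total variation $\operatorname{TV}(\varphi)$,
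$$
\mathbb E|\varphi(V)-\varphi(V')|\le b^{-k}\operatorname{TV}(\varphi).\tag{A.4}
$$

**Lemma A.2.** Assume (H). Let $(V,V')$ be a level-$k$ pair with $k\le m$, put $Z=Z_j(V)$ and $Z'=Z_j(V')$, and let $R\ge1$.

(i) $\mathbb E\big[(1\wedge|Z-Z'|)\,\mathbf 1\{Z\in B_R\text{ or }Z'\in B_R\}\big]\le C\chi(R+1)b^{-k/p}$.

(ii) If $g\in\mathcal V$ and $\nu_j\le\delta_{x_0}+C\lambda$, then
$$
\mathbb E\big[|g(Z)-g(Z')|\,\mathbf 1\{Z,Z'\in B_R\}\big]\le CR^c\chi(R+1)b^{-k/p}.
$$

*Proof.* Let $J$ be the largest integer with $2^{pJ}\le b^k$. Put $I=I_J$ and $\sigma=2^{-J}\le2b^{-k/p}$. If $z$ or $z'$ lies in $B_R$, then
$$
1\wedge|z-z'|_\infty\le\chi(R+1)\,|\psi(z)-\psi(z')|_\infty .\tag{A.5}
$$
By (H), $|\psi(Z)-\psi(Z')|_\infty\le\sigma(1+|I(Z)-I(Z')|)$. By (A.4) and monotonicity, $\mathbb E|I(Z)-I(Z')|\le b^{-k}2^{pJ}\le1$. This proves (i).

For (ii), put $g_R=g\mathbf 1_{B_R}$ and $\delta=3\sqrt p\,\chi(R+1)\sigma$. It suffices to show that $\mathbb E|g_R(Z)-g_R(Z')|\le CR^c\delta$. This is immediate if $\delta>1$, so assume $\delta\le1$. By (2.1) and the volume of a spherical shell,
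$$
\int_{\mathbb R^p}\omega_{g_R}(z,\delta)\,dz\le CR^c\delta .
$$
If $|\psi(z)-\psi(z')|_\infty\le2\sigma$, then by (A.5) either both points lie outside $B_R$ or $|z-z'|<\delta$. In both cases
$$
|g_R(z)-g_R(z')|\le\omega_{g_R}(z,\delta).\tag{A.6}
$$

Choose $y_i\in\psi^{-1}(\mathcal C_i)$ with $y_{I(x_0)}=x_0$, and put $\widetilde g(z)=g_R(y_{I(z)})$. The difference $g_R-\widetilde g$ vanishes at $x_0$, so (A.6) gives $\nu_j(|g_R-\widetilde g|)\le CR^c\delta$.

Also, $|g_R(y_{i+1})-g_R(y_i)|\le2\omega_{g_R}(z,\delta)$ for every $z\in\psi^{-1}(\mathcal C_i)$. These sets overlap only in null sets. Each has volume at least $\sigma^p/C$, because the $\psi_r'$ are bounded. Since $I\circ Z_j$ is monotone,
$$
\operatorname{TV}(\widetilde g\circ Z_j)\le\sum_i|g_R(y_{i+1})-g_R(y_i)|\le C\sigma^{-p}R^c\delta .
$$
As $b^{-k}\sigma^{-p}\le1$, (A.4) gives $\mathbb E|\widetilde g(Z)-\widetilde g(Z')|\le CR^c\delta$. The triangle inequality finishes the proof. ∎

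### A.4 The one-step bound

**Proposition A.3.** Assume (H), and let $\psi$ resolve $\nu_{s-1}$. Suppose that either $g\in\mathcal L$, or the update is joint, $g\in\mathcal V$ and $\nu_{s-1}\le\delta_{x_0}+C\lambda$. Then
$$
\mathbb E\,\eta_s(g)^2\le CN^{-1-\gamma}.
$$
For a given update, the constant is uniform over bounded families of $g$, and over laws $\nu_{s-1}$ that satisfy the hypotheses with common constants.

*Proof.* We split the integrand according to the sizes of the state and the increment, so that Lemma A.1 can choose a different grid for each piece.

Drop the time indices. Write $y(z,\xi)=\phi(z)+S\xi$, and let $a(z,\xi)$ be the acceptance probability. The log Hastings ratio is in $\mathcal L$ as a function of $(z,\xi)$, and $x\mapsto1\wedge e^x$ is Lipschitz. Hence $a\in\mathcal L$.

The functions $\zeta_n(x)=(1-|x-n|)_+$, $n\ge0$, sum to one on $[0,\infty)$. For $n,l\ge0$, define on $\mathbb R^d\times[0,1)$
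$$
\Theta_z(\xi,w)=\zeta_n(|z|)\zeta_l(|\xi|)\big[g(y(z,\xi))\mathbf 1\{w\le a(z,\xi)\}+g(z)\mathbf 1\{w>a(z,\xi)\}\big].
$$
Put $F_{n,l}(v,u,w)=\Theta_{Z(v)}(\xi(u),w)$. Then $F=\sum_{n,l}F_{n,l}$ pointwise and, by domination, in mean square.

Let $\Lambda$ denote any bound of the form $C(1+n+l)^c$, and put
$$
\alpha_n=\nu(|z|>n-1),\qquad\beta_l=\mathbb P(|\xi|>l-1).
$$
Then $|F_{n,l}|\le\Lambda$ and $\mathbb E\|F_{n,l}\|_1\le\Lambda\alpha_n\beta_l$.

**A translation estimate.** For $e\in\mathbb R^d$, we claim that in $L^1(d\xi\,dw)$
$$
\|\Theta_z(\cdot+e,\cdot)-\Theta_{z'}\|_1\le\Lambda\Big(|e|+(1\wedge|z-z'|)+|g(z)-g(z')|\mathbf 1\{z,z'\in B_{n+1}\}\Big).\tag{A.7}
$$
We have $\|\Theta_z\|_1\le\Lambda\zeta_n(|z|)$. If one state lies outside $B_{n+1}$, its cutoff is zero and the other cutoff is at most $1\wedge|z-z'|$, so (A.7) holds.

Otherwise put $\delta=|e|+|z-z'|$. The two proposals differ by the fixed vector $e'=\phi(z)-\phi(z')+Se$, and $|e'|\le\Lambda\delta$. By the norm bound, we may assume $\delta\le1$ and $|e'|\le1/2$. Now change the factors of $\Theta$ one at a time.

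- The cutoffs are Lipschitz and contribute $\Lambda\delta$.
- The indicators differ on a $w$-interval of length at most $\Lambda\delta$.
- The factor $g(z)$ contributes $\Lambda|g(z)-g(z')|$.
- The factor $g(y)$ contributes at most $\int_{|\xi|\le l+2}|g(y(z',\xi)+e')-g(y(z',\xi))|\,d\xi$.

The last integral is at most $\Lambda\delta$. This is immediate for $g\in\mathcal L$. For a joint update, substitute $y$ for $\xi$, bound the integrand by $\omega_g(y,2|e'|)$ and use (2.1). This proves (A.7).

**Sorting coordinate.** Note that $du\le\|h\|_\infty^d\,d\xi$. For a level-$k$ pair, Jensen's inequality therefore gives
$$
\mathbb E\|F_{n,l}-E_{0,k}F_{n,l}\|_1\le C\,\mathbb E\|\Theta_{Z(V)}-\Theta_{Z(V')}\|_1 .
$$
The difference vanishes unless one of the states lies in $B_{n+1}$. By (A.7) and Lemma A.2, we may take $M_0=\Lambda\chi(n+2)$. When $g\in\mathcal L$, the last term of (A.7) is absorbed by the second, and only part (i) of the lemma is needed.

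**Proposal coordinates.** Fix $z$ and mollify $\Theta_z$ in $\xi$. By (A.7) with $z'=z$, each $\xi_r$-derivative of the mollified function has $L^1$ norm at most $\Lambda$. Total variation along a line is unchanged by the substitution $\xi_r=H^{-1}(u_r)$.

Apply (A.4) along each such line and integrate over the other variables. The $L^1(du\,dw)$ error of $E_{r,k}$ is then at most $\Lambda b^{-k}$, and this bound persists as the mollification is removed. Since $\Theta_z=0$ for $|z|\le n-1$, we may take $M_r=\Lambda\alpha_n$ for $1\le r\le d$.

**Acceptance coordinate.** As a function of $w$, $F_{n,l}$ is constant apart from one jump. So we may take $M_{d+1}=\Lambda\alpha_n\beta_l$.

Lemma A.1 and Minkowski's inequality now give
$$
\big(\mathbb E\,\eta_s(g)^2\big)^{1/2}\le N^{-(1+\gamma)/2}\sum_{n,l\ge0}C(1+n+l)^c\big(\chi(n+2)^p\alpha_n^{d+1}\beta_l\big)^{\gamma/2}.
$$
The series converges by (3.2) and the moment condition on $h$. ∎

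### A.5 Propagation and proof of Theorem 3.3

For a joint update, write $\mathsf Pg=\mathsf Ag+\mathsf r g$, where $\mathsf r=1-\mathsf A1$ is the rejection probability and
$$
\mathsf Ag(z)=\int\mathsf k(z,y)g(y)\,dy,\qquad\mathsf k(z,y)=q(y\mid z)\wedge\frac{\pi(y)q(z\mid y)}{\pi(z)}.\tag{A.8}
$$

**Lemma A.4.** The operator $\mathsf A$ maps every family of Borel functions with $|g|\le C\langle\cdot\rangle^c$ to a bounded family in $\mathcal L$. In particular, $\mathsf r\in\mathcal L$.

*Proof.* Assumption 3.2 gives $\log\mathsf k\in\mathcal L$. Put $z_\theta=z+\theta(z'-z)$. Differentiating along this segment and using $\mathsf k\le q$, we get
$$
|\mathsf Ag(z)-\mathsf Ag(z')|\le C|z-z'|\int_0^1\!\!\int(\langle z_\theta\rangle+\langle y\rangle)^c\,|g(y)|\,q(y\mid z_\theta)\,dy\,d\theta .
$$
The inner integral is at most $C\langle z_\theta\rangle^c$, because $h$ has all moments. For the same reason $|\mathsf Ag(0)|\le C$. ∎

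*Proof of Theorem 3.3.* For joint updates, Lemma A.4 shows that each $\mathsf P_j$ preserves $\mathcal V$. Moreover,
$$
\nu_j\le\|q_j\|_\infty\lambda+\mathsf r_j\nu_{j-1},\tag{A.9}
$$
so by induction $\nu_j\le\delta_{x_0}+C_T\lambda$ for $j\le T$.

For block updates, $\mathsf P_jg(z)=g(z)+\mathbb E[a_j(z,\xi)\{g(z+S_j\xi)-g(z)\}]$ with $a_j\in\mathcal L$. So each $\mathsf P_j$ preserves $\mathcal L$.

In both cases Proposition A.3 applies to every term of (A.2). ∎

## Appendix B. Proof of Theorem 3.4

Du et al. (2026, Section SM6) show that random-walk kernels on $\mathbb R$ do not contract global total variation. The polynomial weights in (2.1) avoid this obstruction.

Splitting at the first accepted move gives
$$
\mathsf P^kg=\mathsf r^kg+\sum_{i=0}^{k-1}\mathsf r^i\,\mathsf A\mathsf P^{k-1-i}g,\tag{B.1}
$$
and (A.8) gives
$$
|\mathsf Ag(z)|\le\|q\|_\infty\,\Pi(|g|)/\pi(z).\tag{B.2}
$$

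**Lemma B.1.** Under (3.3), $\mathsf r\le\rho$ everywhere. Moreover, $\nu_j\le\delta_{x_0}+C\lambda$ and $\nu_j\le\delta_{x_0}+C\Pi$, with $C$ independent of $j$.

*Proof.* The first assertion is a version of an observation of Roberts and Tweedie (1996). For a ball $B$,
$$
\Pi(B)\inf_B\mathsf r\le\Pi(\mathbf 1_B\mathsf P\mathbf 1_B)\le\Pi(B)^2+\rho\,\Pi(B).
$$
Shrink $B$ to a point and use the continuity of $\mathsf r$. The bound in terms of $\lambda$ now follows from (A.9). The bound in terms of $\Pi$ follows from (B.1) at $x_0$, from (B.2) and from the invariance of $\Pi$. ∎

**Lemma B.2.** Assume (3.3), and let $\Pi$ have moments of all orders. For $f\in\mathcal V$, put $\bar f=f-\Pi(f)$. Then $\{(k+1)^2\,\mathsf P^k\bar f:k\ge0\}$ is bounded in $\mathcal V$.

*Proof.* By (3.3), $\Pi(|\mathsf P^k\bar f|)\le C\rho^k$. Since $\log\pi\in\mathcal L$, we have $1/\pi(z)\le\exp(C\langle z\rangle^c)$. Thus (B.1) and (B.2) give
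$$
|\mathsf P^k\bar f(z)|\le\rho^k|\bar f(z)|+Ck\rho^{k-1}/\pi(z)\le\exp(C\langle z\rangle^c)\,\rho^{k/2}.\tag{B.3}
$$
There is therefore a threshold $k(z)=C'\langle z\rangle^c$ such that $|\mathsf P^k\bar f(z)|\le\rho^{k/4}$ for $k\ge k(z)$. For $k<k(z)$, applying (3.1) to the chain started at $z$ gives $|\mathsf P^k\bar f(z)|\le C(\langle z\rangle+k)^c$. Combining the two ranges,
$$
(k+1)^2|\mathsf P^k\bar f(z)|\le C\langle z\rangle^{c}\qquad\text{for all }k\text{ and }z .
$$

By Lemma A.4, the functions $(k+1)^2\mathsf A\mathsf P^k\bar f$ are bounded in $\mathcal L$. Also $0\le\mathsf r^i\le\rho^i$ and $|\mathsf r(z)^i-\mathsf r(z')^i|\le i\rho^{i-1}|\mathsf r(z)-\mathsf r(z')|$.

Hence all terms of (B.1) with $g=\bar f$ satisfy (2.1) with a common exponent. The multiplicative constant is $C(k+1)\rho^k$ for the first term and $C(i+1)\rho^i(k-i)^{-2}$ for the $i$th summand. These add up to $\mathcal O((k+1)^{-2})$. ∎

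*Proof of Theorem 3.4.* By Lemma B.1, the laws $\nu_j$ satisfy the hypotheses of Proposition A.3 with common constants. Lemma B.2 then gives, for all $s$ and $k$,
$$
\big(\mathbb E\,\eta_s(\mathsf P^k\bar f)^2\big)^{1/2}\le C(k+1)^{-2}N^{-(1+\gamma)/2}.
$$
Constant functions have zero innovation, and $G_s$ involves only powers $k\ge(T_0+1-s)_+$. Therefore
$$
\mathbb E\,\eta_s(G_s)^2\le C\{1+(T_0+1-s)_+\}^{-2}N^{-1-\gamma}.
$$
The sum over $s\le T$ is at most $C(L+1)N^{-1-\gamma}$. Since $\gamma=1/(2p+1)$, (A.2) gives the sampling bound. Summing (B.3) at $z=x_0$ over $k>T_0$ gives the bias bound. ∎

## Appendix C. Proof of Theorem 3.5

Throughout this appendix the chain is that of Theorem 3.5, the sorting rule is arbitrary, and $\gamma=1/(2p+1)$. We prove the following one-step bound.

**Proposition C.1.** Let $\mathcal G$ be a bounded family in $\mathcal V$ whose closure in $L^2_{\rm loc}$ is compact and contains no constant. For each $s\ge2$ there are $c_*>0$ and $N_*$ such that
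$$
\mathbb E\,\eta_s(g)^2\ge c_*N^{-1-\gamma}\qquad(g\in\mathcal G,\ N\ge N_*).
$$
If (3.3) holds and $\Pi$ has all moments, then $c_*$ and $N_*$ do not depend on $s$.

The idea is that the acceptance surface of each particle carries Haar energy of order $b^{-j}$ at scale $b^{-j}$. Two particles can cancel this energy only at scales comparable to their distance. Averaging over many scales makes such cancellation negligible.

Write $\nu=\nu_{s-1}$ and $Z=Z_{s-1}$. We use only the following properties of $\nu$:
$$
\nu\text{ has all moments},\qquad\nu\le\delta_{x_0}+C\lambda,\qquad\nu\ge c_B\lambda\text{ on each ball }B,\tag{C.1}
$$
where $c_B>0$. The first two follow from (3.1) and (A.9). The third holds because $\nu\ge\nu_{s-2}\mathsf A$ and $\mathsf k$ is positive and continuous.

Under the additional hypotheses of the proposition, Lemma B.1 makes the first two properties uniform in $s$. It also makes the laws $\nu_{s-2}$ tight, so the third is uniform as well. All constants below are uniform over $g\in\mathcal G$.

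### C.1 Nondegeneracy of the acceptance surfaces

The ratio $\mathcal R(z,u)=\pi(z+S\xi(u))/\pi(z)$ is $C^1$ on $\mathbb R^p\times(0,1)^p$.

**Lemma C.2.** Fix $z\ne z'$, a vector $e\ne0$ and an index $r\le p$. Each of the following is nonzero for almost every $u$:
$$
\mathcal R(z,u)-\mathcal R(z',u),\qquad e\cdot\nabla_z\mathcal R(z,u),\qquad\partial_{u_r}\mathcal R(z,u),\qquad\mathcal R(z,u)-1 .
$$

*Proof.* Up to a positive factor, each expression is an analytic function of $\xi$. If it vanishes on a set of positive measure, it vanishes identically. In the first case, a nontrivial translate of $\pi$ is then proportional to $\pi$. In the other cases, some directional derivative of $\log\pi$ is constant, which has the same consequence. Integration shows that the proportionality constant is one. But a positive periodic function is not integrable. ∎

### C.2 Energy and overlap at one scale

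Put $\Delta(z,u)=g(Y(z,u))-g(z)$ and
$$
F_z(u,w)=g(z)+\Delta(z,u)\,\mathbf 1\{w\le\mathcal R(z,u)\}.
$$
For an integer $n\ge2$, let $\mathcal A=\{1/n\le|z-x_0|\le n\}$ and $\mathcal U=[b^{-n},1-b^{-n})^p$. For $j\ge n$, define
$$
\mathcal B_j=\mathbf 1_{\mathcal U}(u)\prod_{r=1}^{p+1}(E_{r,j+n}-E_{r,j}),\qquad
\kappa_j(z,z')=b^j\,\mathbf 1_{\mathcal A}(z)\,\langle\mathcal B_jF_z,\mathcal B_jF_{z'}\rangle ,
$$
with the inner product of $L^2(du\,dw)$. The operator $\mathcal B_j$ is an orthogonal projection. It acts separately on each $b$-adic cube of side $b^{-j}$, where it annihilates functions that do not depend on $w$.

**Lemma C.3.** One can fix $n$ and positive constants $c_0,C,c$ with the following properties.

(i) $b^j\|\mathcal B_jF_z\|_2^2\le C\langle z\rangle^c$ for all $z$ and $j\ge n$. Consequently $|\kappa_j(z,z')|\le C\langle z'\rangle^{c/2}$.

(ii) $\int\kappa_j(z,z)\,\nu(dz)\ge c_0$ for all large $j$.

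(iii) For each $\epsilon\in(0,1)$ there is $R\ge2$ such that, for all $j\ge n$,
$$
\begin{aligned}
\kappa_j(z,z')&\ge-\epsilon-C\,\mathbf 1_{\mathcal A}(z)\,\omega_g(z,b^{-j})&&\text{if }b^j|z-z'|\le1/R,\\
|\kappa_j(z,z')|&\le\epsilon\langle z'\rangle^c&&\text{if }b^j|z-z'|\ge R.
\end{aligned}
$$

*Proof.* **(i)** For each $u\in\mathcal U$, the function $F_z-E_{p+1,j}F_z$ is bounded by $|\Delta(z,u)|$ and is supported on one $w$-interval of length $b^{-j}$. It has the same image under $\mathcal B_j$ as $F_z$. Since $\Delta$ grows polynomially in $z$, uniformly on $\mathcal U$, the bound follows for any fixed $n$.

**(ii)** We first consider flat surfaces. For $\theta\in\mathbb R^p$ and $x\in[0,1]$, let $\ell_{x,\theta}(u,w)=x+\sum_r\theta_r(u_r-\tfrac12)-w$, and put
$$
\vartheta_n(\theta)=\min_{x\in[0,1]}\Big\|\prod_{r=1}^{p+1}(E_{r,n}-E_{r,0})\,\mathbf 1\{\ell_{x,\theta}\ge0\}\Big\|_2^2 .
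$$
The norm is continuous in $(x,\theta)$ and nondecreasing in $n$.

Suppose that every $\theta_r\ne0$ and that, for some $x$, the norm is zero for all $n$. Then $\prod_r(I-E_{r,0})$ annihilates the indicator, which is therefore a sum of functions that each omit a variable. Its mixed distributional derivative in all $p+1$ variables must vanish on the open cube. But that derivative is $-\theta_1\cdots\theta_p\,\delta^{(p)}(\ell_{x,\theta})$, and it is nonzero because the hyperplane meets the open cube. By compactness of $[0,1]$, we conclude that $\vartheta_n(\theta)>0$ for large $n$.

Now define
$$
\mathcal D_n(g)=\int_{\mathcal A}\int_{\mathcal U}\Delta(z,u)^2\,\vartheta_n(\nabla_u\mathcal R(z,u))\,(1-\mathcal R(z,u))_+\,du\,dz .
$$
These functionals are continuous on $L^2_{\rm loc}$ and nondecreasing in $n$. If they all vanish at $g$, Lemma C.2 gives $g(y)=g(z)$ for almost all pairs with $\pi(y)<\pi(z)$. By symmetry and the last part of that lemma, this holds for almost all pairs, so $g$ is constant. Thus the increasing open sets $\{\mathcal D_n>0\}$ cover the compact closure of $\mathcal G$. Fix $n$ with $\inf_{\mathcal G}\mathcal D_n>0$.

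Let $z\in\mathcal A$, and let $\mathcal C\subset\mathcal U$ be a $b$-adic cube of side $b^{-j}$ whose center $u_{\mathcal C}$ satisfies $\mathcal R(z,u_{\mathcal C})<1$. Take the product of $\mathcal C$ with the $b$-adic interval of length $b^{-j}$ that contains $\mathcal R(z,u_{\mathcal C})$, and rescale it to the unit cube. Then $F_z$ becomes
$$
g(z)+\Delta(z,u_{\mathcal C})\,\mathbf 1\{\ell_{x,\theta}\ge0\},\qquad\theta=\nabla_u\mathcal R(z,u_{\mathcal C}),
$$
for some $x\in[0,1]$, up to an error with squared $L^2$ norm at most $C\operatorname{osc}_{\mathcal C}\Delta(z,\cdot)+o(1)$. The $o(1)$ term is uniform as $j\to\infty$, because $\nabla_u\mathcal R$ is uniformly continuous on $\mathcal A\times\overline{\mathcal U}$. So this cube contributes at least
$$
b^{-pj}\Big\{\tfrac12\Delta(z,u_{\mathcal C})^2\vartheta_n(\theta)-C\operatorname{osc}_{\mathcal C}\Delta(z,\cdot)-o(1)\Big\}
$$
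to $\kappa_j(z,z)$.

The proposal is Lipschitz on $\mathcal U$ and has a bounded density. Hence (2.1) gives, with the sum over all cubes in $\mathcal U$,
$$
\sum_{\mathcal C}b^{-pj}\operatorname{osc}_{\mathcal C}\Delta(z,\cdot)\le\int_{\mathcal U}\omega_g(Y(z,u),Cb^{-j})\,du\le Cb^{-j}.
$$
Insert the weight $(1-\mathcal R)_+\le1$ and sum over $\mathcal C$. The same oscillation estimate and uniform continuity allow us to replace the Riemann sum by its integral. Thus $\int_{\mathcal A}\kappa_j(z,z)\,dz\ge\frac12\mathcal D_n(g)-o(1)$. Since $\kappa_j(z,z)\ge0$, (ii) follows from (C.1).

**(iii)** We may assume $z\in\mathcal A$. First let $b^j|z-z'|\le1/R$. Write $\iota_z=\mathbf 1\{w\le\mathcal R(z,u)\}$ and $Y_z=Y(z,u)$. Then
$$
F_z-F_{z'}=\big[g(Y_z)\iota_z-g(Y_{z'})\iota_{z'}+g(z)(\iota_{z'}-\iota_z)\big]+(g(z)-g(z'))(1-\iota_{z'}).
$$
On $\mathcal U\times[0,1)$ the bracket is bounded. Its $L^1$ norm is at most $C|z-z'|$, by (2.1) and the smoothness of $\mathcal R$. As in (i), $\|\mathcal B_j\iota_{z'}\|_2^2\le b^{-j}$. Hence
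$$
b^j\|\mathcal B_j(F_z-F_{z'})\|_2^2\le C/R+C\,\omega_g(z,b^{-j}).
$$
The inequality $\langle x,y\rangle\ge-\frac14\|x-y\|^2$ gives the first bound for large $R$.

Now let $b^j|z-z'|\ge R$. By (i), the second bound holds when $z'$ lies outside a ball that depends only on $\epsilon$. Suppose $z'$ lies in that ball. The function $\mathcal B_jF_{z'}$ is bounded and vanishes on every cube that misses the graph of $\mathcal R(z',\cdot)$. It is therefore supported in $\{|w-\mathcal R(z',u)|\le C_\epsilon b^{-j}\}$, and the same is true for $z$. Integrating in $w$ gives
$$
|\kappa_j(z,z')|\le C_\epsilon\,\lambda\Big\{u\in\mathcal U:\frac{|\mathcal R(z,u)-\mathcal R(z',u)|}{|z-z'|}\le\frac{2C_\epsilon}{R}\Big\}.
$$
This measure tends to zero as $R\to\infty$, uniformly over $z\ne z'$ in a compact set. Indeed, any sequence of such pairs has a subsequence along which $z$, $z'$ and $(z-z')/|z-z'|$ converge. Along it, the difference quotient converges pointwise to a function that is nonzero almost everywhere, by Lemma C.2. Bounded convergence then applies. ∎

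### C.3 A dual function and the proof of Proposition C.1

**Parameters.** Fix $\epsilon\in(0,1)$ and an integer $M\ge1$, both to be chosen below. Take $R$ from Lemma C.3 and an integer $K_*$ with $R^pb^{-K_*}\le\epsilon$. Put
$$
j_0=\Big\lceil\frac{m+K_*}{2p+1}\Big\rceil,\qquad K=pj_0-K_*,\qquad j_l=j_0+ln\quad(0\le l<M).
$$
Then $K+(p+1)j_0\ge m$ and $b^K/N\to0$. We take $N$ large in terms of $\epsilon$ and $M$. In this subsection, the constants $C$ do not depend on $\epsilon$, $R$, $K_*$ or $M$.

**Rank intervals do not resolve these scales.** Let $(V,V')$ be a level-$K$ pair, and put $\delta=Rb^{-j_0}$. Cover $\mathcal A$ by at most $C\delta^{-p}$ balls of radius $\delta$ centered in $\mathcal A$. For large $N$, the concentric balls $B$ of radius $2\delta$ miss $x_0$. By (A.3) and (C.1),
$$
\mathbb E\,\widehat\nu_{s-1}(B)^2\le C(\delta^{2p}+\delta^p/N).
$$
The density of $(V,V')$ is at most $b^K$. Therefore
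$$
\mathbb P\big(Z(V)\in\mathcal A,\ |Z(V)-Z(V')|<\delta\big)\le Cb^K(\delta^p+N^{-1})\le C\epsilon .
$$
Use Lemma C.3(i) on this event. Off it, either $Z(V)\notin\mathcal A$ or the second bound of Lemma C.3(iii) applies. Thus
$$
\mathbb E\big|\kappa_{j_l}(Z(V),Z(V'))\big|\le C\epsilon\qquad(0\le l<M).\tag{C.2}
$$

**The dual function.** Let $F(v,u,w)=F_{Z(v)}(u,w)$, and define
$$
\Xi_l=b^{j_l}\,\mathbf 1_{\mathcal A}(Z(v))\,\mathcal B_{j_l}F,\qquad\Xi=(I-E_{0,K})\sum_{l<M}\Xi_l .
$$
The $\Xi_l$ are mutually orthogonal, and $\int\Xi=0$. By (A.1) and Lemma C.3(i),
$$
\mathbb E(Q_s\Xi)^2\le Cb^{j_0+Mn}/N.\tag{C.3}
$$
Write $W_i=W_{i,s}$ and $V_i=V_{i,s}$. Since $Q_s\Xi$ has conditional mean zero,
$$
\mathbb E[\eta_s(g)\,Q_s\Xi]=\frac1{N^2}\sum_{i,i'}c_{ii'},\qquad c_{ii'}=\mathbb E[\Xi(W_i)F(W_{i'})].\tag{C.4}
$$

**Pairs of scrambled points.** Let $\tau_r\in\{1,2,\dots,\infty\}$ be the first digit at which the unscrambled points $i$ and $i'$ differ in coordinate $r$. Nested uniform scrambling treats the coordinates independently. In coordinate $r$, the scrambled pair is uniform among the pairs that first differ at digit $\tau_r$ (Owen 1997). Hence
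$$
c_{ii'}=\mathbb E\Big\langle\prod_{r=0}^{p+1}\mathcal T_r\,\Xi,\,F\Big\rangle,\qquad\mathcal T_r=\frac{bE_{r,\tau_r-1}-E_{r,\tau_r}}{b-1},
$$
with $\mathcal T_r=I$ if $\tau_r=\infty$. The operator $\mathcal T_r$ fixes the range of $E_{r,0}$. On the range of $E_{r,k}-E_{r,k-1}$, it multiplies by $1$, $-1/(b-1)$ or $0$ according as $k<\tau_r$, $k=\tau_r$ or $k>\tau_r$. In particular, it is a contraction.

It follows that $c_{ii'}=0$ unless $\tau_0>K$ and $\tau_r>j_0$ for all $r\ge1$. Call such an $i'$ a *neighbor* of $i$. All neighbors of $i$ lie in one elementary interval of volume at most $b^{-m}$, so there are at most $b^t$ of them. For a neighbor, $c_{ii'}=\sum_lc_{ii'l}$, where
$$
c_{ii'l}=\mathbb E\Big\langle(\mathcal T_0-E_{0,K})\prod_{r\ge1}\mathcal T_r\,\Xi_l,\ \mathcal B_{j_l}F\Big\rangle .
$$
Here we used $\mathcal T_0(I-E_{0,K})=\mathcal T_0-E_{0,K}$. We also used that the $\mathcal T_r$ commute with $\mathcal B_{j_l}$, because $\tau_r>j_0\ge n$. Cauchy–Schwarz and Lemma C.3(i) give $|c_{ii'l}|\le C$.

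At most $p+1$ values of $l$ have $\tau_r\in(j_l,j_l+n]$ for some $r\ge1$. For every other $l$, the function $\prod_{r\ge1}\mathcal T_r\Xi_l$ is either $0$ or $\Xi_l$. In the second case,
$$
c_{ii'l}=\mathbb E\,\kappa_{j_l}(Z(V_i),Z(V_{i'}))-\mathbb E\,\kappa_{j_l}(Z(V),Z(V')).\tag{C.5}
$$

**Diagonal terms.** For $i'=i$, (C.5) holds for every $l$. Lemma C.3(ii) and (C.2) give
$$
c_{ii}\ge M(c_0-C\epsilon).
$$

**Off-diagonal terms.** For any $z,z'$, at most $1+2\log_bR$ values of $l$ satisfy $1/R<b^{j_l}|z-z'|<R$. Apply Lemma C.3(i) to these and Lemma C.3(iii) to the rest. The negative parts then satisfy
$$
\sum_l\kappa_{j_l}(z,z')_-\le C\langle z'\rangle^c(1+\log R+M\epsilon)+CM\,\mathbf 1_{\mathcal A}(z)\,\omega_g(z,b^{-j_0}).
$$
Both $Z(V_i)$ and $Z(V_{i'})$ have law $\nu$. Since $x_0\notin\mathcal A$, we have $\int_{\mathcal A}\omega_g(z,b^{-j_0})\,\nu(dz)\le Cb^{-j_0}\le\epsilon$ for large $N$. Together with (C.2) and the bound for the exceptional values of $l$, this gives, for every neighbor,
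$$
c_{ii'}\ge-C(1+\log R+M\epsilon).
$$

**Conclusion.** Summing over the neighbors of $i$, we obtain
$$
\sum_{i'}c_{ii'}\ge M(c_0-C_1\epsilon)-C_1(1+\log R)
$$
for a constant $C_1\ge c_0$ that does not depend on $\epsilon$ or $M$. Choose $\epsilon=c_0/(2C_1)$, which fixes $R$ and $K_*$. Then choose $M$ so that the right side is at least one.

Now (C.4) gives $\mathbb E[\eta_s(g)Q_s\Xi]\ge1/N$. By Cauchy–Schwarz and (C.3),
$$
\mathbb E\,\eta_s(g)^2\ge\frac{1}{CN\,b^{j_0+Mn}}\ge c_*N^{-1-\gamma}.
$$
This proves Proposition C.1. ∎

### C.4 Proof of Theorem 3.5

For (a), keep only the term $s=T$ of (A.2). Since $G_T=f$, Proposition C.1 applies with $\mathcal G=\{f\}$.

For (b), let $\mathcal G=\{g_k:k\ge1\}$, where $g_k=\sum_{i<k}\mathsf P^i\bar f$. This family is bounded in $\mathcal V$ by Lemma B.2. The sequence converges in $L^2(\Pi)$, and hence in $L^2_{\rm loc}$, so its closure is compact. Furthermore,
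$$
\|(I-\mathsf P)g_k\|_{L^2(\Pi)}=\|\bar f-\mathsf P^k\bar f\|_{L^2(\Pi)}\ge(1-\rho)\|\bar f\|_{L^2(\Pi)}>0 .
$$
This bound passes to the limit, so the closure contains no constant.

For $s>T_0$, the function $G_s$ differs from $g_{T-s+1}$ by a constant. When $T\ge2$, at least $L/2$ of these steps have $s\ge2$. Proposition C.1 and (A.2) give
$$
\mathcal E_{N,T}(f)\ge\tfrac12c_*N^{-1-\gamma}L^{-1}.\qquad∎
$$
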